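# FETI-DP preconditioners for high-order full DG discretizations on convex polygonal meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FETI-DP method of Dryja, Galvis and Sarkis for the symmetric interior penalty discontinuous Galerkin (DG) method gives each subdomain a copy of the traces of its neighbours. It was analyzed for linear elements on triangles, but its definition makes sense for polynomials of total degree $p$ on polygons. We ask whether it is still a good preconditioner there. We consider two-dimensional edge-to-edge meshes of shape-regular convex polygons and convex subdomains, with a mild condition on the elements at subdomain boundaries. With the original coefficient scaling, the condition number on a fixed mesh grows exponentially in $p$ if and only if some element has an interface edge whose two adjacent angles sum to more than $\pi$. If all these sums are uniformly less than $\pi$, as for triangles, it is at most $C(1+\log(pH/h))^2$. With deluxe scaling and harmonic interface weights, this bound holds with no condition on the angle sums, and $C$ is independent of $p$, $h$, $H$ and the coefficient jumps. The main tool is a new edge lemma for polynomials on a convex polygon.

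## 1 Introduction

We consider a two-dimensional diffusion problem whose coefficient is constant on each subdomain, discretized by the symmetric interior penalty DG method. Dryja, Galvis and Sarkis [13] designed a FETI-DP method for this discretization. Every subdomain holds a *ghost* copy of the traces of its neighbours, and a double layer of Lagrange multipliers ties the copies to the originals. For linear elements on triangles they proved the bound $C(1+\log(H/h))^2$. They also observed that the algorithm is essentially algebraic, and suggested its use at high order.

Nothing in the algorithm refers to the shape of an element, and DG methods are often used on polygonal meshes. There, however, the two copies of a trace behave very differently. The ghost is a free polynomial on an edge and costs only a penalty term. The original has to be extended into an element without raising its degree. Does the method survive this imbalance?

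Call an edge of a convex polygon *tapering* if the interior angles at its endpoints sum to less than $\pi$, and *flaring* if they sum to more than $\pi$. Every edge of a triangle tapers, and every edge of a regular hexagon flares. We assume convex shape-regular subdomains, edge-to-edge meshes of convex shape-regular elements, and one degree $p$ throughout. An element may have at most two edges on the boundary of its subdomain, and these must be adjacent. Under these assumptions, made precise in Section 2, we prove the following.

1. With the scaling of [13] and a fixed mesh, one flaring interface edge produces at least $cp$ eigenvalues larger than $e^{cp}$. Without flaring interface edges the growth is at most polynomial (Theorem 1).
2. If all interface edges taper uniformly, that scaling gives the bound $C(1+\log(pH/h))^2$ (Theorem 2).
3. With deluxe scaling and harmonic interface weights, the same bound holds for all meshes of the class, with the same corner constraints (Theorem 3).

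Bounds that are polylogarithmic or uniform in $p$ are known for DG methods on tensor-product and simplicial elements; see [9, 2] and the recent papers of Li and Zheng [15, 16]. They rely on a conforming subspace with stable polynomial liftings. The ghost construction was analyzed for splines in [18], with a bound that contains a factor $p$. Deluxe scaling is due to Dohrmann and Widlund [11], and was applied in [14] to low-order elements with DG coupling between subdomains only.

On polygonal meshes, the Schwarz bounds of [1] are polynomial in $p$, and the multigrid analysis of [5] for hybrid methods does not track the degree. The bound $C(1+\log(p^2H/h))^2$ is known for virtual elements [7], whose nonpolynomial local spaces contain liftings of all continuous piecewise polynomial traces. To our knowledge, Theorem 3 is the first substructuring bound polylogarithmic in $p$ for interior penalty methods on general convex polygons.

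The difficulty is that the traces of a polynomial on two nonadjacent edges are not independent, since they agree at the point where the two lines meet. The classical edge lemma for triangles and tensor-product squares [3] therefore has no exact analogue. We show in Theorem 4 that it holds on every shape-regular convex polygon, with the classical factor $\log p$, up to boundary errors of the size that the DG penalty absorbs. The proof divides a polynomial by the equations of certain chords and averages over the chords. These are the chords with parallel supporting lines at their ends, which Rivlin and Shapiro [17] used to study polynomial growth outside a convex body.

Section 2 describes the discretization and Section 3 the Schur complements. Section 4 defines the method and states the main results. Section 5 contains the edge lemma and the proofs of these results, and Section 6 gives examples. The edge lemma is proved in Appendices A and B.

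## 2 Differential and discrete problems

### 2.1 Differential problem

Fix $\theta>0$. A convex polygon is *$\theta$-regular* if its angles lie in $[\theta,\pi-\theta]$ and each edge has length at least $\theta$ times its diameter.

**(A1)** The polygonal domain $\Omega$ has a geometrically conforming partition into $\theta$-regular subdomains $\Omega_i$ of diameter $H_i$.

The edges of $\Omega_i$ are called *sides* and its vertices *corners*. Each side lies on $\partial\Omega$ or is shared with one other subdomain. The shared sides form the *interface*. Given constants $\rho_i>0$ and $f\in L^2(\Omega)$, we seek $u^*\in H^1_0(\Omega)$ with
$$\sum_i\int_{\Omega_i}\rho_i\nabla u^*\cdot\nabla v=\int_\Omega fv\qquad\text{for all }v\in H^1_0(\Omega).$$

### 2.2 Discrete problem

**(A2)** The mesh is edge-to-edge on $\Omega$ and resolves the subdomains. The elements in $\Omega_i$ are $\theta$-regular, with diameters in $[\theta h_i,h_i]$.

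**(A3)** An element of $\Omega_i$ has at most two edges on $\partial\Omega_i$. If it has two, they meet, necessarily at a corner.

These assumptions hold throughout. Let $\mathbb P_p$ be the polynomials of total degree at most $p$, where $p\ge1$. Let $X_i$ be the functions on $\Omega_i$ that belong to $\mathbb P_p$ on each element. Put
$$\sigma_e=\frac{\delta p^2}{|e|},\qquad \frac Hh=\max_i\frac{H_i}{h_i},\qquad L=1+\log p,\qquad \mathcal L=1+\log\frac{pH}{h}.$$
For $v\in X_i$, and for a function $y$ on a side $E$, define
$$|v|_i^2=\sum_{K\subset\Omega_i}|v|^2_{H^1(K)}+\sum_{e\ \mathrm{inside}\ \Omega_i}\sigma_e\|[v]\|^2_{L^2(e)},\qquad \|y\|_E^2=\sum_{e\subset E}\sigma_e\|y\|^2_{L^2(e)}.$$
Here $[\cdot]$ is the usual jump, and $\{\cdot\}$ will denote the average.

On a side $E$ shared by $\Omega_i$ and $\Omega_j$, let $l_E=2$ and $\rho_E=2\rho_i\rho_j/(\rho_i+\rho_j)$. On a side of $\Omega_i$ in $\partial\Omega$, let $l_E=1$ and $\rho_E=\rho_i$.

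The local space $W_i$ consists of pairs $u_i=(v_i,\gamma_i)$. Here $v_i\in X_i$, and the ghost $\gamma_i$ is a polynomial of degree $p$ on each mesh edge of the interface sides of $\Omega_i$. We set $\gamma_i=0$ on $\partial\Omega$. The local quadratic forms are
$$a_i'(u_i)=\rho_i\Big(|v_i|_i^2-2\!\!\sum_{e\ \mathrm{inside}\ \Omega_i}\int_e\{\nabla v_i\}\cdot[v_i]\Big)+\sum_{E\subset\partial\Omega_i}\frac{\rho_E}{l_E}\Big(\|v_i-\gamma_i\|_E^2-2\int_E\frac{\partial v_i}{\partial n}(v_i-\gamma_i)\Big),$$
$$d_i(u_i)=\rho_i|v_i|_i^2+\sum_{E\subset\partial\Omega_i}\rho_E\|v_i-\gamma_i\|_E^2 .$$
The DG solution minimizes $\frac12\sum_i a_i'(u_i)-\sum_i\int_{\Omega_i}fv_i$ subject to $\gamma_i=v_j$ on every shared side.

Since $\rho_E\le2\rho_i$, the inverse trace inequality in (F1) below and Young's inequality give the usual coercivity result.

**Lemma 1.** *There is $\delta_0=\delta_0(\theta)$ such that $\frac14d_i\le a_i'\le2d_i$ for $\delta\ge\delta_0$.*

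We fix $\delta\ge\delta_0$. Unless stated otherwise, positive constants $c$ and $C$ depend only on $\theta$ and $\delta$.

**Remark.** The harmonic weights $\rho_E$ are those of [12], and are mentioned as a variant in [13]. The main text of [13] uses $\rho_i$ in place of $\rho_E$ in $a_i'$. The two choices coincide for a constant coefficient. The proofs of Theorems 1 and 2 apply to both. The independence of the coefficient jumps in Theorem 3 is proved for harmonic weights only.

## 3 Schur complement matrices

Let $E$ be shared by $\Omega_i$ and $\Omega_j$, taken in a fixed order. Each subdomain has two layers of unknowns on $E$:
$$\operatorname{tr}_Eu_i=(v_i|_E,\gamma_i|_E),\qquad \operatorname{tr}_Eu_j=(\gamma_j|_E,v_j|_E).$$
The Schur complement $S_i'$ is the quadratic form obtained by minimizing $a_i'$ with these traces prescribed on all interface sides.

Let $Y_E$ be the space of possibly discontinuous piecewise polynomials of degree $p$ on $E$ that vanish at the two endpoints of $E$. Put $Z_E=Y_E\times Y_E$. By (A3), every $z\in Z_E$ is the trace of an element of $W_i$ whose traces on the other sides vanish. Let $S_{i,E}(z)$ be the value of $S_i'$ on these data. This form is positive definite, and we use the same symbol for its matrix.

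Let $X_i^E$ consist of the $w\in X_i$ that vanish on the other sides of $\Omega_i$ and satisfy $w|_E\in Y_E$. By Lemma 1,
$$S_{i,E}\big((w|_E,y)\big)\le2\rho_i|w|_i^2+2\rho_E\|w-y\|_E^2,\qquad w\in X_i^E,\ y\in Y_E. \tag{1}$$
The same holds for $\Omega_j$ with the layers exchanged.

## 4 FETI-DP with corner constraints

As in [13], let $\widetilde W\subset\prod_iW_i$ be defined by requiring $\operatorname{tr}_Eu_i=\operatorname{tr}_Eu_j$ at both endpoints of every interface side. The form $a'=\sum_ia_i'$ is positive definite on $\widetilde W$. Let $\widetilde A$ be its matrix. The jump operator
$$B:\widetilde W\to Z=\prod_EZ_E,\qquad (Bu)_E=\operatorname{tr}_Eu_i-\operatorname{tr}_Eu_j,$$
is onto, because the ghosts are free. Its kernel is the DG space. The system for the Lagrange multipliers has the matrix $F=B\widetilde A^{-1}B^T$, and
$$\langle F^{-1}z,z\rangle=\min\{a'(u):u\in\widetilde W,\ Bu=z\}. \tag{2}$$

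### 4.1 Dirichlet preconditioners

A *scaling* is a choice of operators on each $Z_E$ with $D_{i,E}+D_{j,E}=I$. For $z\in Z$, give the data $D_{i,E}z_E$ to $\Omega_i$ and $-D_{j,E}z_E$ to $\Omega_j$. If $z^{(i)}$ collects the data given to $\Omega_i$, the Dirichlet preconditioner is defined by
$$\langle M^{-1}z,z\rangle=\sum_iS_i'(z^{(i)}).$$
We compare two scalings:
$$\text{coefficient scaling [13]:}\quad D_{i,E}=\frac{\rho_j^\beta}{\rho_i^\beta+\rho_j^\beta}\,I,\quad\beta\ge\tfrac12;$$
$$\text{deluxe scaling:}\quad D_{i,E}=(S_{i,E}+S_{j,E})^{-1}S_{j,E}.$$
Let $\kappa$ be the ratio of the extreme eigenvalues of $M^{-1}F$.

**Theorem 1.** *Use coefficient scaling, and fix the mesh, the coefficients and $\beta$. The constants here may depend on all of these.*

*(a) Suppose that an element $K$ has a flaring edge $e$ on the interface. Let $\tau>1$ be the length of the longest chord of $K$ parallel to $e$, divided by $|e|$. Then*
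$$\liminf_{p\to\infty}\kappa^{1/p}\ge\tau^2 .$$
*Moreover, for all large $p$, at least $cp$ eigenvalues of $M^{-1}F$ exceed $e^{cp}$.*

*(b) If no element has a flaring edge on the interface, then $\kappa\le Cp^5$.*

**Theorem 2.** *Use coefficient scaling. Suppose that for each interface edge, in both elements that contain it, the angles at its endpoints sum to at most $\pi-\theta$. Then $\kappa\le C(1+\log(pH/h))^2$.*

**Theorem 3.** *Under (A1)–(A3), deluxe scaling with the harmonic weights $\rho_E$ gives*
$$\kappa\le C\Big(1+\log\frac{pH}h\Big)^2 ,$$
*where $C$ depends only on $\theta$ and $\delta$.*

Theorems 2 and 3 follow from the next two lemmas and Lemma 1, since each subdomain has a bounded number of sides. The first lemma is the standard algebraic reduction [19, Ch. 6].

**Lemma 2.** *The eigenvalues of $M^{-1}F$ are at least $1$. The largest is at most*
$$C\max_{0\ne u\in\widetilde W}\frac1{a'(u)}\sum_E\Big(S_{i,E}\big(D_{i,E}(Bu)_E\big)+S_{j,E}\big(D_{j,E}(Bu)_E\big)\Big).$$

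*Proof.* The eigenvalues are the stationary values of $\langle M^{-1}z,z\rangle/\langle F^{-1}z,z\rangle$. The minimizing extensions of the $z^{(i)}$ form some $u\in\widetilde W$ with $Bu=z$. Hence the quotient is at least $1$, by (2). For the upper bound, split each $z^{(i)}$ into its sides and use (2) again. ∎

**Lemma 3.** *Let $u\in\widetilde W$ and $z=(Bu)_E$. In the setting of Theorem 2 or Theorem 3,*
$$S_{i,E}(D_{i,E}z)+S_{j,E}(D_{j,E}z)\le C\mathcal L^2\big(d_i(u_i)+d_j(u_j)\big).$$

Lemma 3 and Theorem 1 are proved at the end of the next section.

## 5 Edge lemma and liftings

### 5.1 Estimates on one element

Here, and in the appendices, $K$ is $\theta$-regular with diameter $1$. We write $\|\cdot\|_0$, $|\cdot|_1$ and $\|\cdot\|_1$ for its $L^2$ norm, $H^1$ seminorm and $H^1$ norm. For an edge $f$, let $\ell_f$ be the affine function that equals, on $K$, the distance to the line of $f$.

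Up to rigid motions these polygons form a compact family, with at most $2\pi/\theta$ edges each. A continuous geometric quantity that never vanishes is therefore bounded away from zero. In particular, $0\le\ell_f\le1$ on $K$, and $\ell_f\ge c$ at all vertices not on $f$.

We use the following known facts for $n\ge1$; see [3, 4], and [6] for the Lipschitz case of (F3).

* **(F1)** For $v\in\mathbb P_n$, we have $\|v\|_{L^\infty(K)}\le Cn^2\|v\|_0$, $\ \|\nabla v\|_{L^\infty(K)}\le Cn^2\|v\|_{L^\infty(K)}$ and $\|v\|_{L^2(\partial K)}\le Cn\|v\|_0$. On an edge, $\|v\|_{L^\infty(e)}+|v|_{H^{1/2}(e)}\le Cn\|v\|_{L^2(e)}$ and $|v|_{H^1(e)}\le Cn^2\|v\|_{L^2(e)}$.
* **(F2)** For $v\in\mathbb P_n$, we have $\|v\|_{L^\infty(K)}\le C(1+\log n)^{1/2}\|v\|_1$.
* **(F3)** For $v\in H^1(K)$ there is $q\in\mathbb P_n$ with $\|q\|_1+n\|v-q\|_0\le C\|v\|_1$. The same holds with $W^{1,\infty}(K)$ and $L^\infty(K)$ in place of $H^1(K)$ and $L^2(K)$.
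* **(F4)** If $e$ is an edge of a shape-regular triangle $T$, every $g\in\mathbb P_n(e)$ has an extension $v\in\mathbb P_n$ with $|v|_{H^1(T)}\le C|g|_{H^{1/2}(e)}$.

**Lemma 4.** *Let $e$ have endpoints $V,V'$, and let $e'$ be the other edge at $V'$. There is $\zeta\in\mathbb P_p$ with $\zeta(V)=1$, $\zeta=0$ on $e'$, and $|\zeta|_1+p\|\zeta\|_{L^2(\partial K)}\le C$.*

*Proof.* Let $t=\frac14(\ell_e+\ell_{e''})$, where $e''$ is the other edge at $V$. On $K$, this function takes values in $[0,\frac12]$ and is comparable to the distance from $V$. Define $q\in\mathbb P_{p-1}$ by $q(\sin^2\vartheta)=(\sin p\vartheta/(p\sin\vartheta))^2$. On $[0,\frac12]$,
$$|q|\le\min(1,p^{-2}t^{-1}),\qquad |q'|\le C\min(p^2,p^{-1}t^{-3/2}).$$
Take $\zeta=q(t)\,\ell_{e'}/\ell_{e'}(V)$ and integrate these bounds. ∎

For a segment $e$, let $I_e$ denote linear interpolation at its endpoints and $1_e$ its indicator function.

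**Theorem 4 (edge lemma).** *Let $e$ be an edge of $K$, $u\in\mathbb P_p$ and $g\in\mathbb P_p(e)$. There is $w\in\mathbb P_p$, vanishing on the two edges adjacent to $e$, such that*
$$|w|_1+p\,\|w-(g-I_eg)1_e\|_{L^2(\partial K)}\le C(1+\log p)\big(|u|_1+p\|u-g\|_{L^2(e)}\big).$$
*If $e$ is tapering and $g=u|_e$, one can also require $w=g-I_eg$ on $e$.*

The proof is in Appendix A.

### 5.2 Liftings from a subdomain side

Let $E$ be shared by $\Omega_i$ and $\Omega_j$, and let $x_k$ be the mesh vertices on $E$. The element estimates apply after scaling, since the $H^1$ seminorm and $\sigma_e\|\cdot\|^2_{L^2(e)}$ are scale invariant.

**Lemma 5.** *Let $y$ be a piecewise polynomial of degree $p$ on $E$, and let $v\in X_l$ with $l\in\{i,j\}$. There is $s\in X_i^E$ such that $y-s$ is continuous on $E$ and*
$$|s|_i^2+\|s\|_E^2\le C\big(|v|_l^2+\|y-v\|_E^2\big).$$

*Proof.* The jump of $v|_E$ at an interior vertex $x_k$ is a sum of jumps of $v$ across the edges of $\Omega_l$ that end at $x_k$. By (F1), the squared jumps of $y$ at these vertices therefore sum to at most $C(|v|_l^2+\|y-v\|_E^2)$. Cancel each jump by a multiple of a function from Lemma 4, supported in one element of $\Omega_i$. By (A3), these functions belong to $X_i^E$. ∎

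**Lemma 6.** *Let $g$ be a continuous piecewise polynomial of degree $p$ on $E$. Let $v\in X_l$ with $l\in\{i,j\}$, and put $\mathcal E^2=|v|_l^2+\|v-g\|_E^2$.*

*(a) If $l=i$, there is $w\in X_i^E$ with $|w|_i^2+\|w-(g-I_Eg)\|_E^2\le C\mathcal L^2\mathcal E^2$.*

*(b) Under the angle condition of Theorem 2, for either value of $l$, there is $w\in X_i^E$ with $w=g-I_Eg$ on $E$ and $|w|_i^2\le C\mathcal L^2\mathcal E^2$.*

*Proof.* Write
$$g-I_Eg=\sum_{e\subset E}(g-I_eg)1_e+\phi,$$
where $\phi$ is continuous, piecewise linear and zero at the endpoints of $E$. We lift the two parts separately.

*The edge terms.* For (a), apply Theorem 4 to $v$ and $g$ in each element of $\Omega_i$ with an edge on $E$, and extend the result by zero. By (A3), the sum belongs to $X_i^E$. It contributes at most $CL^2\mathcal E^2$.

For (b), the trace theorem in $\Omega_l$ and (F1) give $\sum_e|g|^2_{H^{1/2}(e)}\le C\mathcal E^2$. The element of $\Omega_i$ at $e$ lies in the triangle bounded by the lines of $e$ and its two adjacent edges. This triangle is shape regular by the angle condition. Extend $g|_e$ by (F4), and apply the last assertion of Theorem 4.

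*The norm of $\phi$.* Triangulate each element by the diagonals from one vertex. For a continuous piecewise linear $q$ on the resulting triangulation of $\Omega_l$, the classical estimates [8], [19, Ch. 4] read
$$(\operatorname{osc}q)^2\le C\Big(1+\log\frac Hh\Big)|q|^2_{H^1},$$
$$\|q-I_Eq\|^2_{H^{1/2}_{00}(E)}\le C\Big(|q|^2_{H^1}+\Big(1+\log\frac Hh\Big)(\operatorname{osc}q)^2\Big).$$
Let $q_0$ take, at each vertex, the mean of $v$ over one adjacent element of $\Omega_l$. Comparing the means on elements that share an edge gives $|q_0|_{H^1}\le C|v|_l$. By (F1) and (F2),
$$\sum_k|g(x_k)-q_0(x_k)|^2\le CL\mathcal E^2 .$$
Define $q$ by changing the value of $q_0$ at each $x_k$ to $g(x_k)$. Then $|q|_{H^1}^2\le CL\mathcal E^2$. The first classical estimate, applied to $q_0$, gives $(\operatorname{osc}q)^2\le C\mathcal L\mathcal E^2$. Since $\phi=q-I_Eq$ on $E$, the second gives $\|\phi\|_{H^{1/2}_{00}(E)}\le C\mathcal L\mathcal E$.

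By the discrete extension theorem [19, Ch. 4], $\phi$ has a continuous piecewise linear extension $\Phi$ to $\Omega_i$. It vanishes on the other sides and satisfies $|\Phi|_{H^1}\le C\mathcal L\mathcal E$.

*Replacing $\Phi$ by polynomials.* On a triangular element keep $\Phi$. On any other element $K$, scaled to unit diameter, let $b$ be the product of the $\ell_e$ over the at most two edges $e\subset\partial\Omega_i$. Let $\lambda$ be an affine function that agrees with $\Phi$ on those edges and satisfies $\|\Phi-\lambda\|_{W^{1,\infty}(K)}\le C|\Phi|_1$.

On the remaining edges, $\Psi=(\Phi-\lambda)/b$ is bounded and Lipschitz, with norm at most $C|\Phi|_1$. Indeed, on each of them at most one factor of $b$ has a zero. The linear function $\Phi-\lambda$ has the same zero, so that factor cancels.

Extend $\Psi$ to a Lipschitz function on $K$, and approximate it by $r\in\mathbb P_{p-2}$ using (F3). For $p\le2$ take $r=0$. The polynomial $w_K=\lambda+br$ equals $\Phi$ on the edges in $\partial\Omega_i$, and
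$$|w_K|_1+p\|w_K-\Phi\|_{L^2(\partial K)}\le C|\Phi|_1 .$$
These polynomials form a function in $X_i^E$ with trace $\phi$ and with seminorm $|\cdot|_i$ at most $C\mathcal L\mathcal E$. ∎

### 5.3 Proof of Lemma 3

Write $z=(z_1,z_2)=(v_i-\gamma_j,\ \gamma_i-v_j)$, and put
$$Q=|v_i|_i^2+|v_j|_j^2+\|v_i-\gamma_i\|_E^2+\|v_j-\gamma_j\|_E^2 .$$
Then
$$\min(\rho_i,\rho_j)\,Q\le d_i(u_i)+d_j(u_j),\qquad\|z_1-z_2\|_E^2\le2Q. \tag{3}$$
Apply Lemma 5 to $y=v_i$ with $v=v_i$, and to $y=\gamma_j$ with $v=v_j$. We obtain $s',s''\in X_i^E$ such that $g_i=v_i-s'$ and $g_j=\gamma_j-s''$ are continuous on $E$. With $s=s'-s''$,
$$\|v_i-g_i\|_E^2\le C|v_i|_i^2,\qquad\|v_j-g_j\|_E^2+|s|_i^2+\|s\|_E^2\le CQ .$$
The corner constraints give $I_Eg_i=I_Eg_j$. Therefore
$$z_1=s+(g_i-I_Eg_i)-(g_j-I_Eg_j). \tag{4}$$

*Coefficient scaling.* By (4) and Lemma 6(b), $z_1$ is the trace of some $w\in X_i^E$ with $|w|_i^2\le C\mathcal L^2Q$. Hence (1) and (3) give $S_{i,E}(z)\le C\rho_i\mathcal L^2Q$. For $\beta\ge\frac12$,
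$$\frac{\rho_i\,\rho_j^{2\beta}}{(\rho_i^\beta+\rho_j^\beta)^2}\le\min(\rho_i,\rho_j).$$
By (3), this proves the bound for $\Omega_i$. The bound for $\Omega_j$ follows by symmetry.

*Deluxe scaling.* Label the subdomains so that $\rho_i\ge\rho_j$. Then $\rho_E\le2\rho_j$. The pair $a=D_{i,E}z$, $b=D_{j,E}z$ satisfies $a+b=z$ and $S_{i,E}a=S_{j,E}b$. It therefore minimizes $S_{i,E}(a)+S_{j,E}(b)$ among all splittings of $z$, and it suffices to exhibit one good splitting.

Apply Lemma 6(a) to $g_i$ in $\Omega_i$ and to $g_j$ in $\Omega_j$. This gives $w_i\in X_i^E$ and $w_j\in X_j^E$ with
$$|w_i|_i^2\le C\mathcal L^2|v_i|_i^2,\qquad |w_j|_j^2\le C\mathcal L^2Q .$$
Put $\varepsilon_m=z_m-w_i+w_j\in Y_E$ for $m=1,2$. By Lemma 6(a), (3) and (4), we have $\|\varepsilon_m\|_E^2\le C\mathcal L^2Q$. Now give each error to the subdomain for which its layer is a ghost:
$$a=(w_i,\ w_i+\varepsilon_2),\qquad b=(-w_j+\varepsilon_1,\ -w_j).$$
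Then $a+b=z$, and (1) gives
$$S_{i,E}(a)+S_{j,E}(b)\le C\mathcal L^2\big(\rho_i|v_i|_i^2+\rho_jQ\big).$$
Together with (3), this completes the proof. ∎

### 5.4 Proof of Theorem 1

Constants may now depend on the mesh, the coefficients and $\beta$. The function $z_1=(v_i-v_j)+(v_j-\gamma_j)$ vanishes at a corner. By (F1) and (F2), its oscillation on $E$ is at most $C(LQ)^{1/2}$. The same holds for $z_2$. Hence
$$\|z\|^2_{L^2}\le CL\,\langle F^{-1}z,z\rangle,\qquad z\in Z. \tag{5}$$

*(b)* Let $e$ be a nonflaring interface edge of $K$. Let $e'$ be an adjacent edge, chosen on the subdomain boundary if there is such an edge. Then $K$ lies between the line of $e'$ and its parallel through the other endpoint of $e$. Extend the data on $e$ as a constant along these parallels. By (F1), this gives $\langle M^{-1}z,z\rangle\le Cp^4\|z\|^2_{L^2}$. Now use (5) and Lemma 2.

*(a)* Fix $1<\tau_1<\tau_2<\tau$. Choose affine coordinates in which $e=[-1,1]\times\{0\}$ and $K$ contains a rectangle $[-\tau_2,\tau_2]\times J$. Let $w\in\mathbb P_p$ satisfy $|w|\le1$ on $K$. Its Chebyshev expansion on the rectangle is
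$$w=\sum_{a+b\le p}c_{ab}\,T_a(x/\tau_2)\,\widetilde T_b(y),\qquad|c_{ab}|\le4 ,$$
where $\widetilde T_b$ is the Chebyshev polynomial of $J$.

Let $2\le m<p$. On $y=0$ and modulo $\mathbb P_{p-m-1}$, only the terms with $a\ge p-m$ remain. For these, $b\le m$ and $|\widetilde T_b(0)|\le C^m$. On the Bernstein ellipse of $[-1,1]$ with a fixed large parameter $R$, we have $|T_a(x/\tau_2)|\le(R/\tau_1)^p$. By Bernstein's approximation theorem, $T_a(x/\tau_2)$ is within $2R^{m+1}\tau_1^{-p}$ of $\mathbb P_{p-m-1}$ on $e$. Summing the terms, we get
$$\operatorname{dist}_{L^2(e)}(w,\mathbb P_{p-m-1})\le C_1^m\tau_1^{-p}\|w\|_{L^\infty(K)}\qquad\text{for all }w\in\mathbb P_p. \tag{6}$$

Let $P_k$ be the Legendre polynomials, and put
$$G_m=\operatorname{span}\{P_k-P_{k-2}:\ p-m+2\le k\le p\}.$$
This space has dimension $m-1$. Its members vanish at $\pm1$ and are orthogonal to $\mathbb P_{p-m-1}$. For $g\in G_m$, let $z\in Z$ equal $g$ on $e$ in the layer that belongs to $K$, and let it vanish elsewhere.

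Every extension $w$ of $g$ vanishes at a vertex, so $\|w\|_{L^\infty(K)}\le Cp|w|_{H^1(K)}$ by (F2). Thus (6) gives
$$\langle M^{-1}z,z\rangle\ge c\,p^{-2}C_1^{-2m}\tau_1^{2p}\|g\|^2_{L^2(e)} .$$
The same jump is produced by changing only the ghost in the neighbouring subdomain. Hence $\langle F^{-1}z,z\rangle\le Cp^2\|g\|^2_{L^2(e)}$ by (2). By the min–max principle, at least $m-1$ eigenvalues are at least $cp^{-4}C_1^{-2m}\tau_1^{2p}$.

Taking $m=\lfloor\epsilon p\rfloor$ with a small fixed $\epsilon$ proves the second assertion. For the first, take $m=2$. The choice $g=1-x^2$, with a fixed quadratic extension and (5), shows that the smallest eigenvalue is at most $Cp^2L$. Finally let $\tau_1\uparrow\tau$. ∎

## 6 Examples

The following examples are consequences of the theorems. No numerical experiments are reported.

**Honeycomb meshes.** Take a mesh of regular hexagons of side $a$. Cut it into regular hexagonal subdomains of side $3ma$, with $m\ge1$ an integer, whose corners are cell centres and whose sides run along long diagonals of cells. The elements are hexagons, half-hexagons and corner rhombi, and (A1)–(A3) hold. Every interface side contains an edge of an uncut hexagon, for which $\tau=2$. Even for $\rho\equiv1$, coefficient scaling gives $\kappa\ge(4-o(1))^p$. Deluxe scaling gives $\kappa\le C(1+\log(pm))^2$.

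**Triangular meshes.** The angle condition of Theorem 2 holds automatically. So under (A1)–(A3), the estimate of [13] extends to all degrees with no change in the algorithm.

**Quadrilateral meshes with total degree $p$.** The edges of a parallelogram neither flare nor taper, so Theorem 1(b) applies. Moving one vertex by an arbitrarily small amount can create a flaring interface edge, and hence exponential growth under coefficient scaling. The constant in Theorem 3 is uniform under such perturbations.

## Appendix A. Proof of Theorem 4

Put the origin at the midpoint of $e$. Let $t$ be the tangential coordinate, scaled so that $e=\{\ell_e=0,\ |t|\le1\}$. We need three lemmas, in which $n\ge1$.

**Lemma A.1.** *For $u\in\mathbb P_n$ there are $u_0,u_1\in\mathbb P_{n-1}$ with $u=u_0+tu_1$ on the line of $e$ and $\|u_0\|_1+\|u_1\|_1\le C\|u\|_1$.*

*Proof.* Let $\varphi$ be a smooth probability density supported in a disc of radius $c$ in $K$. With $\epsilon=1/(n+1)$, put
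$$v(X)=(1-\epsilon)^{-n}\int u\big((1-\epsilon)X+\epsilon Y\big)\varphi(Y)\,dY .$$
Then $v$ and $u$ have the same homogeneous part of degree $n$. By convexity, $\|v\|_1\le C\|u\|_1$. Moving one derivative onto $\varphi$ gives $|v|_{H^2(K)}\le Cn\|u\|_1$. By Euler's identity, $u-n^{-1}X\cdot\nabla v\in\mathbb P_{n-1}$. This polynomial and both components of $n^{-1}\nabla v$ have $H^1$ norm at most $C\|u\|_1$. On the line of $e$, the vector $X$ is a constant multiple of $t$, and the claim follows. ∎

The next construction averages over affine maps of $K$ into itself, in the spirit of [4] and of regularized Poincaré integrals [10].

**Lemma A.2.** *Let $e$ and $f$ meet at $V$. For $u\in\mathbb P_n$ there is $w\in\mathbb P_n$ with $w=u-u(V)$ on $e$, $w=0$ on $f$, and $\|w\|_1\le C(1+\log n)\|u\|_1$.*

*Proof.* Use the coordinates $x=\ell_f$ and $y=\ell_e$, centred at $V$. For $0\le s\le1$ and $0\le a\le a_0\le\frac12$, define
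$$\alpha=s\big(1-a(1-s)\big),\qquad A_{a,s}(x,y)=(\alpha x,sy).$$
Let $X\in K$. Then $A_{a,s}X$ lies in the positive quadrant, within $Ca_0(1-s)$ of $sX$. Also $\ell_{f'}(sX)\ge c(1-s)$ for each edge $f'\ne e,f$. Hence $A_{a,s}K\subset K$ if $a_0=a_0(\theta)$ is small.

Fix $\chi\in C_c^\infty(0,a_0)$ with integral $1$, and set
$$w=\int_0^1w_s\,ds,\qquad w_s=\int\chi(a)\,\partial_s\alpha\;x\,(\partial_xu)\circ A_{a,s}\,da .$$
Then $w\in\mathbb P_n$, and $w=0$ for $x=0$. For $y=0$, the integral over $s$ equals $u(x,0)-u(0,0)$.

Since $\partial_a\alpha=-s(1-s)$, integration by parts gives
$$w_s=\frac1{s(1-s)}\int\partial_a(\chi\,\partial_s\alpha)\;u\circ A_{a,s}\,da .$$
The $H^1$ seminorm is scale invariant and $\frac12\le\alpha/s\le1$. Hence $|w_s|_1\le C|u|_1/(s(1-s))$. The definition of $w_s$ and (F1) also give $|w_s|_1\le Cn^4|u|_1$. Integrating the smaller of the two bounds gives $|w|_1\le C(1+\log n)|u|_1$. Friedrichs' inequality completes the proof. ∎

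**Lemma A.3.** *Suppose that $e$ is not tapering, and that $f\ne e$ is not adjacent to $e$. For $u\in\mathbb P_n$ there is $w\in\mathbb P_n$ with $w=0$ on $f$ and*
$$\|w\|_1+n\|w-u\|_{L^2(e)}\le C(1+\log n)\|u\|_1 .$$

This lemma is proved in Appendix B.

*Proof of Theorem 4.* Let $V_\pm$ be the endpoints of $e$ and $e_\pm$ the adjacent edges. By Lemma 4 and (F1), we can correct the two values $u(V_\pm)$ to $g(V_\pm)$ at a cost of $Cp\|u-g\|_{L^2(e)}$. It therefore suffices to treat $g=u|_e$. Subtracting a constant, we may assume $\|u\|_1\le C|u|_1$.

For bounded $p$, write $u-I_eu=\ell_{e_+}\ell_{e_-}r(t)$ on $e$, and take the right-hand side as $w$. So assume that $p$ is large.

*Step 1: reduction to pairs of edges.* Let $K$ have $N$ edges, and put $n=p-N+2$. For $f\ne e$, define
$$b_f=\prod_{f'\ne e,f}\ell_{f'} .$$
Any three of the functions $\ell_{f'}$ are linearly independent. Otherwise one would be a positive combination of the other two, and could not vanish on a whole edge. So the $N-1$ functions $\ell_f$ with $f\neq e$ are pairwise independent on the line of $e$.

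By Lagrange interpolation in homogeneous coordinates, the $b_f$ form a basis of the polynomials of degree $N-2$ on that line. The basis is well conditioned, by compactness. Applying Lemma A.1 $N-2$ times and changing basis, we obtain
$$u=\sum_{f\ne e}b_fv_f\ \text{ on }e,\qquad v_f\in\mathbb P_n,\qquad\|v_f\|_1\le C\|u\|_1 .$$

*Step 2: treatment of each pair.* For $f=e_\pm$, let $w_f$ be given by Lemma A.2 applied to $v_f$.

Now let $f$ be nonadjacent to $e$. The exterior angles at the ends of a tapering edge sum to more than $\pi$, so $e$ and $f$ cannot both taper. If $f$ tapers, apply Lemma A.3 to $v_f$ to obtain $w_f$. Otherwise apply it with the roles of $e$ and $f$ exchanged, and let $w_f$ be $v_f$ minus the result. In both cases
$$\|w_f\|_1+p\|w_f-v_f\|_{L^2(e)}+p\|w_f\|_{L^2(f)}\le CL\|u\|_1 .$$
In the second case $w_f=v_f$ on $e$. This is the only case that occurs when $e$ tapers.

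*Step 3: assembly.* Put $w^0=\sum_fb_fw_f\in\mathbb P_p$. On an edge $f\ne e$, only the term $b_fw_f$ survives. Thus $w^0$ vanishes on $e_\pm$ and satisfies the required bound on the nonadjacent edges.

On $e$, the function $w^0$ equals $u-q$ up to an error of $L^2(e)$ norm at most $CL\|u\|_1/p$, where
$$q=\sum_\pm v_{e_\pm}(V_\pm)\,b_{e_\pm}.$$
There is no error when $e$ tapers.

Since $q(V_\pm)=u(V_\pm)$, we have $q-I_eu=\ell_{e_+}\ell_{e_-}r(t)$ on $e$. Here $r$ has bounded degree and, by (F2), coefficients of size at most $CL^{1/2}\|u\|_1$. Choose $k\le CL$ such that $(1-\ell_e)^k\le1/p$ on the nonadjacent edges. Then $\|(1-\ell_e)^k\|_1^2\le Ck$. For large $p$, the polynomial
$$w=w^0+\ell_{e_+}\ell_{e_-}r(t)\,(1-\ell_e)^k$$
belongs to $\mathbb P_p$ and has all the stated properties. ∎

## Appendix B. Proof of Lemma A.3

We keep the origin and the coordinate $t$ of Appendix A. For bounded $n$ take $w=0$, so assume that $n$ is large. Put $k=\lceil1+\log n\rceil$ and $\lambda_\xi=1-\xi t$. Since $c\le\ell_f\le1$ on $e$, on the line of $e$ we have
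$$\ell_f=c_f\lambda_{\xi_0},\qquad c\le c_f\le1,\qquad|\xi_0|\le1-c .$$
We approximate $1/\lambda_{\xi_0}$ by an average of functions $1/\lambda_\xi$, and realize each of these by division along a chord.

**Step 1: chords.** A *fan* is a pair $(A,e^*)$, where $e^*$ is an edge and $A\notin e$ is a vertex at maximal distance from the line of $e^*$. For a fan, let $y_\xi$ be the affine function that vanishes at $A$ and equals $\lambda_\xi$ on the line of $e$. The fan *serves* $\xi$ if $y_\xi$ vanishes at a point of $e^*$.

*Every $\xi\in(-1,1)$ is served by some fan.* By symmetry assume $\xi\le0$. Let $\mathbf b$ be the endpoint of $e$ with $t=1$, and put
$$\Theta_r(X)=(1-r\xi)X+r\mathbf b,\qquad r\ge0 .$$
This is a translation or a dilation with centre outside $K$. So there is a largest $r>0$ for which $I=K\cap\Theta_r(K)$ is nonempty. For this $r$ the two polygons have disjoint interiors. They are separated by a line that contains an edge of one of them, and $I$ is a point or a segment on that line.

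Suppose that $I$ lay on the line of $e$. Then $\Theta_r(e)$ would begin where $e$ ends. The angles of the two polygons at that point would be the two angles of $K$ at the ends of $e$. Their sum is at least $\pi$, so the polygons would also meet off the line. This is a contradiction.

Hence $I$ has an endpoint $P=\Theta_r(P')$ off the line of $e$. The points $P$ and $P'$ lie on opposite parallel supporting lines of $K$, at least one of which contains an edge. Because $P$ is an endpoint of $I$, we can label one of the two points as a vertex $A$ so that the other lies on an edge $e^*$ in the opposite line. Since $y_\xi\circ\Theta_r=(1-r\xi)y_\xi$, the function $y_\xi$ vanishes at both points. This proves the claim.

Fix $J=[\xi_0-r_0,\xi_0+r_0]$, where $r_0=r_0(\theta)$ is small and in particular $r_0\le(1-|\xi_0|)/3$. At each endpoint of $e^*$, the value of $y_\xi$ is an affine function of $\xi$ that is not identically zero. So $J$ splits into intervals $J_1,\dots,J_m$, with $m\le C$, each served by a single fan.

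For one such interval and its fan, choose affine coordinates with $A=(0,0)$ and $e^*=\{1\}\times[0,1]$. They are uniformly bi-Lipschitz, and
$$\{0\le y\le x\le1\}\subset K\subset\{0\le x\le1\}. \tag{7}$$
Write $y_\xi=a(\xi)y-b(\xi)x$. Since $\ell_e(A)\ge c$, the affine functions $a$ and $b$ have bounded coefficients, and $|ab'-a'b|\ge c$. On the interval served, $\eta=b/a$ lies in $[0,1]$, and hence $|a|\ge c$. We record three consequences.

* The map $\xi\mapsto\eta$ and its inverse have bounded first and second derivatives. On $e$, we have $|y-\eta x|=\lambda_\xi/|a|\ge c$.
* The functions $x$ and $\lambda_\xi$ form a well-conditioned basis of the affine functions on the line of $e$. If $r_0$ is small, so do $x$ and $\ell_f$.
* We have $|dx/dt|\ge c$ along $e$. Indeed, if $x$ were constant on $e$, then $e$ would lie on $x=0$ or $x=1$, by (7). The first is impossible because $A\notin e$. The second means $e^*=e$, which is impossible because $\lambda_\xi>0$ on $e$. Compactness gives the uniform bound.

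**Step 2: an averaging kernel.** *There is a Lipschitz function $\omega$, supported in $J$ and vanishing at the endpoints of all the $J_\iota$, such that $\int\omega q=q(\xi_0)$ for all polynomials $q$ of degree at most $k$, and*
$$\|\omega\|_{L^1}\le C,\qquad\|\omega\|_{L^\infty}+\|\omega'\|_{L^1}\le Ck,\qquad\|\omega'\|_{L^\infty}\le Ck^2. \tag{8}$$

To construct it, rescale $J$ to $[-1,1]$ and put $\nu=k+4$. Let $\mathcal V$ be the de la Vallée-Poussin kernel. It has degree less than $2\nu$, has bounded $L^1$ norm, and reproduces trigonometric polynomials of degree $\nu$. Let $\vartheta_1,\vartheta_2,\dots$ list the boundedly many angles in $(-\pi,\pi]$ whose cosines are the prescribed zeros. Define
$$G(\vartheta)=\mathcal V(\vartheta-\pi/2)\prod_j\Big(1-\cos\big(4^j\nu(\vartheta-\vartheta_j)\big)\Big).$$
The last factor is a Riesz product. It equals $1$ plus terms of frequency at least $4\nu$. Hence $\frac1{2\pi}\int_{-\pi}^\pi GT=T(\pi/2)$ for every trigonometric polynomial $T$ of degree at most $\nu$.

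Also, $G$ has degree at most $Ck$ and bounded $L^1$ norm. By the inequalities of Bernstein and Nikolskii, $G$ satisfies the bounds in (8). Set
$$\omega(\cos\vartheta)=\frac{\sin^3\vartheta}{2\pi}\big(G(\vartheta)+G(-\vartheta)\big),\qquad0\le\vartheta\le\pi .$$
This function has the prescribed zeros and satisfies (8). Taking $T=\sin^4\vartheta\;q(\cos\vartheta)$ gives the reproduction property.

For $|t|\le1$, the quotient $\lambda_{\xi_0}/\lambda_\xi$ is a geometric series in $\xi-\xi_0$ with ratio at most $\frac13$ on $J$. Therefore
$$\Big|\lambda_{\xi_0}\int_J\frac{\omega(\xi)}{\lambda_\xi}\,d\xi-1\Big|\le C3^{-k}\le\frac Cn\qquad\text{on }e. \tag{9}$$

**Step 3: division along a fan.** Fix $J_\iota$ and use the coordinates (7). For a polynomial $v$, define
$$\Delta_\eta v=\frac{v(x,y)-v(x,\eta x)}{y-\eta x},\qquad \mathcal Dv=x\int_{J_\iota}\Delta_{\eta(\xi)}v\,\frac{\omega(\xi)}{a(\xi)}\,d\xi=x\int_0^1\Delta_\eta v\;\psi(\eta)\,d\eta .$$
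The last equality defines $\psi$, which we extend by zero. Since $\omega$ vanishes at the ends of $J_\iota$, the function $\psi$ is Lipschitz and satisfies (8). The polynomial $\mathcal Dv$ has degree at most that of $v$. We claim that
$$\|\mathcal Dv\|_1\le Ck\|v\|_1,\qquad\Big\|\mathcal Dv-xv\int_{J_\iota}\frac{\omega}{\lambda_\xi}\,d\xi\Big\|_{L^2(e)}\le Ck\|v\|_0. \tag{10}$$

Let $\mathcal H\phi(s)=\mathrm{p.v.}\int\phi(\eta)(s-\eta)^{-1}d\eta$, an operator of norm $\pi$ on $L^2(\mathbb R)$. For fixed $x$, and with $s=y/x$,
$$\mathcal Dv=v\,\mathcal H\psi(s)-\mathcal H\big(\psi\,v(x,x\,\cdot)\big)(s).$$
Splitting the integral at $|s-\eta|=1/k$ gives
$$\|\mathcal H\psi\|_{L^\infty}\le2k^{-1}\|\psi'\|_{L^\infty}+k\|\psi\|_{L^1}\le Ck .$$
By (7), all points $(x,\eta x)$ that occur lie in $K$. Integrating over $y$ and then over $x$, we obtain $\|\mathcal Dv\|_0\le Ck\|v\|_0$.

Differentiating the divided difference gives
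$$\partial_y\Delta_\eta v=\Delta_\eta v_y-x^{-1}\partial_\eta\Delta_\eta v,\qquad\partial_x\Delta_\eta v=\Delta_\eta v_x+\eta x^{-1}\partial_\eta\Delta_\eta v .$$
After integration by parts in $\eta$,
$$\partial_y\mathcal Dv=\mathcal Dv_y+\int\Delta_\eta v\;\psi'\,d\eta,\qquad\partial_x\mathcal Dv=\mathcal Dv_x-\int\Delta_\eta v\;\eta\,\psi'\,d\eta .$$
The function $\Delta_\eta v$ is the mean of $v_y$ over a vertical segment in $K$. Hardy's inequality gives $\|\Delta_\eta v\|_0\le C\|v_y\|_0$. Since $\|\psi'\|_{L^1}\le Ck$, the first bound in (10) follows.

On $e$, the function in the second bound equals
$$-x\int_0^1\frac{v(x,\eta x)}{y-\eta x}\,\psi(\eta)\,d\eta .$$
Since $|y-\eta x|\ge c$ there, its modulus is at most $Ck\int_0^x|v(x,y')|\,dy'$. Square this and integrate along $e$, using $|dx/dt|\ge c$ and (7). This proves the second bound.

**Step 4: assembly.** Let $x_\iota$ and $\mathcal D_\iota$ be the coordinate $x$ and the operator $\mathcal D$ for $J_\iota$, and put $\Pi=x_1\cdots x_m$. Apply Lemma A.1 successively, changing to the basis $x_\iota,\ell_f$ at step $\iota$. This gives
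$$u=\Pi v+\ell_fv'\ \text{ on }e,\qquad v\in\mathbb P_{n-m},\quad v'\in\mathbb P_{n-1},\quad\|v\|_1+\|v'\|_1\le C\|u\|_1 .$$
By (F3), we can write $v=v_{\rm lo}+v_{\rm hi}$ with $v_{\rm lo}\in\mathbb P_{\lfloor n/2\rfloor}$ and
$$\|v_{\rm lo}\|_1+\|v_{\rm hi}\|_1+n\|v_{\rm hi}\|_0\le C\|u\|_1 .$$
Choose $k'\le Ck$ such that $(1-\ell_f)^{k'}\le1/n$ on $e$, and set
$$w=\ell_fv'+\Pi\,v_{\rm lo}\big(1-(1-\ell_f)^{k'}\big)+\frac{\ell_f}{c_f}\sum_{\iota=1}^m\frac{\Pi}{x_\iota}\,\mathcal D_\iota v_{\rm hi}.$$
For large $n$, this polynomial has degree at most $n$. It vanishes on $f$. The first bound in (10) gives $\|w\|_1\le Ck\|u\|_1$. Finally, (9), the second bound in (10) and the trace theorem give
$$\|w-u\|_{L^2(e)}\le\frac Cn\big(\|v_{\rm lo}\|_1+\|v_{\rm hi}\|_1\big)+Ck\|v_{\rm hi}\|_0\le\frac{Ck}n\|u\|_1 .$$
This proves Lemma A.3. ∎
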